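# ε-optimal Steiner trees in minor-free graphs: A polynomial-time scheme by local search

Claude

*Autonomous unpublished manuscript*

**Abstract**

A solution is ε-optimal, in the sense of Orlin, Schulz and Sengupta, if it becomes exactly optimal once every cost coefficient is changed by a relative amount of at most ε. We prove that, for every fixed $h$ and ε, an ε-optimal Steiner tree can be computed in polynomial time in undirected graphs with arbitrary positive edge lengths and no $K_h$ minor. In particular, for every fixed $\gamma>1$, the $\gamma$-stable instances on these graphs can be solved exactly in polynomial time.

The proof has two parts. First, in these graphs, every Steiner tree that cannot be shortened by exchanging a suitable constant number of paths is ε-optimal. Second, for 0/1 problems that are closed under positive rescaling of individual costs and have easily found feasible solutions, polynomial-time ε-optimization is equivalent to an approximate form of augmentation. This equivalence needs no bound on the size of the costs.

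*MSC:* 68W25; 90C27; 05C83

*Keywords:* Approximation schemes; Steiner tree; Local search; Excluded minors; Certified algorithms

## 1. Introduction

An approximation scheme returns a solution whose value is nearly right, although parts of the solution may be very poor. Orlin, Schulz and Sengupta [19] proposed asking instead for an exact answer to a nearby question. Consider a problem $\min\{cx: x\in\mathcal F\}$. An *ε-perturbation* of $c$ is a vector $c'$ with $|c'_j-c_j|\le\varepsilon|c_j|$ for all $j$. A feasible solution is *ε-optimal* if it is optimal for some ε-perturbation. A *polynomial-time ε-optimization scheme* (PTEOS) finds such a solution in polynomial time for every fixed $\varepsilon\in(0,1)$.

For 0/1 problems with non-negative costs, a PTEOS yields a polynomial-time approximation scheme (PTAS). In the fully polynomial setting, [19] also proves a converse for problems that are closed under fixing variables. That proof calls the approximation scheme with an accuracy of order $\varepsilon/m$, where $m$ is the number of variables, so it does not apply to a PTAS. The PTEOSs given there for strongly NP-hard problems perturb item sizes or processing times. This leaves open which of the major PTASs of combinatorial optimization can be upgraded by perturbing only the costs.

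The same notion was later studied by Makarychev and Makarychev [16] under the name of *certified algorithms*. Their motivation was the stability model of Bilu and Linial [3]. An instance is *$\gamma$-stable* if its optimal solution is unique and remains the unique optimum when each cost is multiplied by its own factor from $[1,\gamma]$.

Certified schemes are known for independent set in planar graphs [2], and for dominating set and subgraph deletion problems in minor-closed classes of bounded local treewidth [7]. These problems have local constraints, and the results assume polynomially bounded weights. Stable instances of $k$-means in doubling metrics can be solved by local search [14]. For Steiner trees, Freitag et al. [13] solve Euclidean instances whose stability exceeds a constant of about 1.56.

We consider the *Steiner tree problem*: given an undirected graph with positive edge lengths and a set of terminals, find a shortest set of edges that connects the terminals. It has a PTAS in planar graphs [6] and in graphs of bounded genus [5], and a quasi-polynomial approximation scheme in minor-free graphs [11]. These schemes allow an error proportional to the length of the whole tree. An ε-optimal tree $X$ must meet a stricter standard. Against every competitor $Y$, it may lose only ε times the length of the symmetric difference $X\triangle Y$, however small that difference is.

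### Main results

1. For every fixed $h$, the Steiner tree problem has a PTEOS in graphs with no $K_h$ minor, for arbitrary positive rational edge lengths (Theorem 4.1). To our knowledge, this is new even for planar graphs. It gives an exact polynomial-time algorithm for $\gamma$-stable instances on these graphs, for every fixed $\gamma>1$.

2. In the same graphs, a Steiner tree that admits no improving exchange of $k=h^3\,2^{O(1/\varepsilon)}$ paths is ε-optimal (Theorem 3.1). Local search therefore also gives a PTAS on every proper minor-closed class. The analysis uses neither spanners nor the graph minor structure theorem.

3. Let a 0/1 problem be closed under positive rescaling of individual costs, and suppose that feasible solutions are easy to find. It has a PTEOS if and only if it has an approximate augmentation scheme (Theorem 2.2). If it is also closed under fixing variables, then a pseudopolynomial ε-optimization scheme can always be made polynomial (Corollary 2.3).

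Several ideas are borrowed. Analyzing local search through separators is due to Chan and Har-Peled [8] and Mustafa and Ray [17]; see [10] for minor-free metrics. The disjoint paths in Lemma 3.3 come from Borchers and Du [4], and the choice of scales uses the shifting technique [15]. Repeatedly improving a solution against its most favorable perturbation is the method of [16]. Theorem 2.2 can be read as an analogue of the equivalence of optimization and augmentation [20]; approximate local optima with an error relative to the total cost are treated in [18].

Our additions are the reduction of a weighted connectivity problem to unweighted counting within each scale, and a schedule of perturbations that makes the number of improvement steps polynomial.

## 2. ε-optimization and approximate augmentation

This section concerns problems $\Pi$ with instances $(c,\mathcal F)$, where $\mathcal F\subseteq\{0,1\}^m$ and $c$ is rational. We call $\Pi$ *scalable* if a feasible solution can be found in polynomial time, and if multiplying each $c_j$ by its own positive rational number again gives an instance.

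For a vector $\alpha\ge0$, write
$$\|v\|_\alpha=\sum_j\alpha_j|c_j||v_j|,\qquad \|v\|=\sum_j|c_j||v_j|.$$
For $x\in\mathcal F$, define the cost vector $c^{x,\alpha}$ by $c^{x,\alpha}_j=c_j+\alpha_j|c_j|(1-2x_j)$. A scalar $\alpha$ stands for a constant vector. For all $y\in\mathcal F$,
$$c^{x,\alpha}(y-x)=c(y-x)+\|y-x\|_\alpha. \tag{2.1}$$

**Observation 2.1.** *A solution $x$ is ε-optimal if and only if $cx\le cy+\varepsilon\|y-x\|$ for all $y\in\mathcal F$.*

**Proof.** Every ε-perturbation $c'$ satisfies $c'(y-x)\le c(y-x)+\varepsilon\|y-x\|$. Equality holds for $c'=c^{x,\varepsilon}$. □

An *augmentation scheme* provides, for every fixed $\delta\in(0,1)$, a polynomial-time algorithm and a polynomial $p=p(m)\ge1$. Given an instance and $x\in\mathcal F$, the algorithm returns $x'\in\mathcal F$ with
$$p\,(cx-cx')\ \ge\ cx-cy-\delta\|y-x\|\qquad\text{for all }y\in\mathcal F. \tag{2.2}$$

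Simply iterating such an algorithm gives no evident polynomial bound. Changes in cheap variables may enable a change in an expensive variable, after which the work on the cheap ones starts over. The algorithm in Fig. 1 prevents this by raising, twice, the penalty for changing each variable.

We may assume that $c\ne0$. Let $\sigma_i=\max_j|c_j|/(2m)^i$. Index $j$ has *level* $i$ if $\sigma_{i+1}<|c_j|\le\sigma_i$, and infinite level if $c_j=0$. Let $\ell$ be the largest finite level.

```
δ := ε/6;  x := any feasible solution.
for i = 0 to ℓ+1 do                                 (phase i)
    α_j := 0    if j has level at least i;
    α_j := 2δ   if j has level i−1;
    α_j := 4δ   if j has level at most i−2;
    repeat
        x' := output of the augmentation algorithm
              for x, costs c^{x,α} and accuracy δ/2;
        g  := cx − cx' − ‖x'−x‖_α;
        if g > δσ_i/(2p), then x := x'
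    until g ≤ δσ_i/(2p).
return x.
```
*Fig. 1. From an augmentation scheme to a PTEOS.*

**Theorem 2.2.** *A scalable problem has a PTEOS if and only if it has an augmentation scheme. In that case it has an augmentation scheme with $p=1$.*

**Proof.** Suppose that there is a PTEOS. Given $x$ and $\delta$, compute a solution $z$ that is $\delta/4$-optimal for the costs $c^{x,\delta/2}$. These costs are at most $2|c_j|$ in absolute value. By Observation 2.1 and (2.1), every $y\in\mathcal F$ satisfies
$$cz+\tfrac\delta2\|z-x\|\ \le\ cy+\tfrac\delta2\|y-x\|+\tfrac\delta2\|z-y\|.$$
The triangle inequality gives $cz\le cy+\delta\|y-x\|$. This is (2.2) with $p=1$.

For the converse, run the algorithm in Fig. 1. Since $4\delta<1$, every call is made on an instance of $\Pi$. Let $\alpha^i$ be the penalty vector of phase $i$, and let $x^i$ be the solution at the end of that phase. Applying (2.1) and (2.2) to the last call of the phase gives
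$$cx^i-cy\ \le\ \|y-x^i\|_{\alpha^i}+\delta\|y-x^i\|+\delta\sigma_i/2\qquad\text{for all }y\in\mathcal F. \tag{2.3}$$
If $\|y-x^{\ell+1}\|>0$, then $\|y-x^{\ell+1}\|>\sigma_{\ell+1}$, so (2.3) gives $cx^{\ell+1}-cy\le6\delta\|y-x^{\ell+1}\|$. If this norm is zero, the two solutions have the same cost. Hence the output is ε-optimal.

It remains to count the steps. Let $i\ge1$, and let $z$ be any solution held at or after the end of phase $i-1$. Let $\Gamma\ge0$ be the sum of the values $g$ over the accepted steps from $x^{i-1}$ to $z$. We show by induction on $i$ that $\Gamma\le\delta\sigma_{i-1}$, and that $z$ agrees with $x^{i-1}$ on all indices of level at most $i-2$.

Penalties never decrease, so the triangle inequality gives $\Gamma\le cx^{i-1}-cz-\|z-x^{i-1}\|_{\alpha^i}$. With (2.3), we obtain
$$\Gamma\ \le\ \delta\sigma_{i-1}/2+\sum_{j:\,z_j\ne x^{i-1}_j}\big(\alpha^{i-1}_j+\delta-\alpha^i_j\big)|c_j|.$$
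By induction, no index of level at most $i-3$ occurs in this sum. An index of level $i-2$ or $i-1$ contributes $-\delta|c_j|$. The indices of level at least $i$ contribute at most $\delta m\sigma_i=\delta\sigma_{i-1}/2$ in total. Thus $\Gamma\le\delta\sigma_{i-1}$. An index of level $i-2$ has $|c_j|>\sigma_{i-1}$ and would make $\Gamma$ negative, so none occurs. This proves the claim.

Consequently, phase $i\ge1$ has at most $4mp$ accepted steps. Phase 0 has at most $2mp/\delta$, because the costs of any two solutions differ by at most $m\sigma_0$. Finally, $\ell$ is polynomial in the size of the input. □

**Corollary 2.3.** *Let $\Pi$ be scalable and closed under fixing variables. Suppose that, for every fixed ε, instances with integer costs can be solved ε-optimally in time polynomial in their size and in $\max_j|c_j|$. Then $\Pi$ has a PTEOS.*

**Proof.** We construct an augmentation scheme. Given $x$ and $\delta$, let $\eta=1/\lceil3/\delta\rceil$. For each non-zero value $U$ among the $|c_j|$, fix all variables with $|c_j|>U$ to their values in $x$. Round the other costs away from zero to multiples of $\eta U/m$. Then apply the first part of the preceding proof with accuracy $\eta$. After a common scaling, this involves only integer costs of absolute value $O(m/\eta^2)$. Return the best among $x$ and the resulting solutions.

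Let $y$ satisfy $\|y-x\|>0$, and let $U$ be the largest $|c_j|$ with $y_j\ne x_j$. The solution $z$ found for this $U$ satisfies
$$cz-cy\le\eta(\|y-x\|+\eta U)+\eta U\le\delta\|y-x\|.\qquad\square$$

For example, independent set in planar graphs is closed under fixing variables. Its certified scheme [2] therefore extends to arbitrary weights.

**Remark 2.4.** A PTEOS for a scalable problem also yields one in the $L$-bit model of [19], where costs have the form $a\cdot2^t$ with $t$ written in binary. Sort the non-zero $|c_j|$, and start a new group whenever consecutive values differ by a factor of at least $m/\delta$. Rescale the groups by powers of two so that these gaps lie between $m/\delta$ and $2m/\delta$. The new costs have polynomially many bits.

Let $x$ be ε-optimal for the new costs. Given $y$, consider the most expensive group in which $x$ and $y$ differ. Under either cost vector, all cheaper groups together contribute to $\|y-x\|$ at most $\delta$ times as much as this group. By Observation 2.1, $x$ is $(\varepsilon+3\delta)$-optimal for $c$.

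## 3. Local search for Steiner trees

Throughout this section, $G$ is a connected graph with $n$ vertices, positive edge lengths $c$, at least two terminals, and no $K_h$ minor, where $h\ge4$. A *Steiner tree* is a tree that contains all terminals and has only terminals as leaves.

### 3.1. Exchanges

A *link* is a pair of vertices. Its *price* is their distance in $G$. A *$k$-exchange* for a Steiner tree $X$ deletes the edges of at most $k$ paths of $X$ and adds at most $k$ links, in such a way that the terminals remain connected. Its *gain* is the length of the deleted edges minus the total price of the links. Replacing the links by shortest paths gives a feasible edge set whose length is at most $c(X)$ minus the gain.

Let $g_k(X)\ge0$ be the largest gain of a $k$-exchange. Paths of $X$ and links are determined by their ends, so a best exchange can be found among $n^{O(k)}$ candidates.

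**Theorem 3.1.** *For every $\delta\in(0,1)$, there is an integer $k=O(h^3e^{176/\delta})$ such that any two Steiner trees $X$ and $Y$ satisfy*
$$c(X)-c(Y)\ \le\ \delta\,c(X\triangle Y)+3n\,g_k(X).$$
*In particular, if no $k$-exchange for $X$ has positive gain, then $X$ is $\delta$-optimal.*

We will split $X\triangle Y$ into scales, and each scale into clusters of constant size. Every cluster gives one exchange, and summing their gains proves the inequality.

The excluded minor enters only through the following lemma, a version of Frederickson's divisions [12]. It rests on a theorem of Alon, Seymour and Thomas [1]: if a $K_h$-minor-free graph has $s$ vertices with non-negative weights, then one can delete at most $h^{3/2}\sqrt s$ vertices so that every remaining component has at most half of the total weight.

Given a partition of the edges of a multigraph into *clusters*, let $\partial K$ be the set of vertices that are incident both with cluster $K$ and with another cluster.

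**Lemma 3.2.** *Let $N$ be a $K_h$-minor-free multigraph with $f$ edges, and let $r\ge1$ be an integer. Its edges can be partitioned into clusters of at most $r$ edges such that $\sum_K|\partial K|\le40h^{3/2}f/\sqrt r$.*

**Proof.** Consider a set $F$ of more than $r$ edges. Subdivide each of them once, and put unit weights on the new vertices. The resulting graph has at most $3|F|$ non-isolated vertices and no $K_h$ minor. Apply the separator theorem.

Group the edges of $F$ by the component containing their subdividing vertex. An edge whose subdividing vertex was deleted forms its own group. Each group has at most $|F|/2$ edges, so the groups can be merged into two parts, each with at most $2|F|/3$ edges. A vertex incident with both parts was either deleted or is adjacent to a deleted subdividing vertex. There are at most $2h^{3/2}\sqrt{3|F|}$ such vertices.

Repeat until all parts have at most $r$ edges. Charging $|F|^{-1/2}$ to each edge of each split set $F$ gives
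$$\sum_F\sqrt{|F|}\le\frac f{\sqrt r}\sum_{i\ge0}(2/3)^{i/2}\le\frac{5.5f}{\sqrt r}.$$
A vertex incident with $q\ge2$ clusters was shared in $q-1\ge q/2$ splits. The bound follows, since $2\cdot2\sqrt3\cdot5.5<40$. □

Fix $X$, $Y$ and $\delta$, and set
$$\Lambda=e^{88/\delta},\qquad r=\big\lceil(120h^{3/2}\Lambda)^2\big\rceil,\qquad k=5r,\qquad g=g_k(X).$$

### 3.2. The overlay of the two trees

In $X\cup Y$, contract all edges of $X\cap Y$. Call a vertex of the result a *hub* if it belongs to both contracted trees. Every terminal lies in a hub. Next, suppress every vertex of degree two that is not a hub, adding the lengths of its two edges.

We obtain a multigraph $M$ that is a minor of $G$. It is the union of two edge-disjoint trees $\bar X$ and $\bar Y$ whose common vertices are exactly the hubs. Every other vertex has degree at least three. Each of the two trees has fewer than $n$ edges, and
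$$c(M)=c(X\triangle Y),\qquad c(\bar X)-c(\bar Y)=c(X)-c(Y).$$

We can describe exchanges in $M$. Each edge of $\bar X$ represents a path of $X$ that may be deleted. A walk in $M$ with no hub in its interior represents a walk in $G$, and so gives a link whose price is at most the length of the walk. We never delete an edge of $X\cap Y$. Hence such a link joins the ends of the walk in $M$, and an exchange is feasible whenever it leaves all hubs connected.

For a vertex $v$ that is not a hub, let $P(v)$ be a shortest path, within the tree containing $v$, from $v$ to a hub. Denote that hub by $t(v)$ and the length of the path by $d(v)$. For a hub, let $P(v)$ be the trivial path, so that $t(v)=v$ and $d(v)=0$. Define the *weight* of an edge $uv$ of $M$ by
$$w(uv)=\max\{c(uv),\,d(u),\,d(v)\}.$$
Two facts follow directly from the definitions:

- Every edge of $P(v)$ has weight at most $d(v)$.
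- For every edge $uv$, the walk formed by $P(u)$, $uv$ and $P(v)$ gives a link between $t(u)$ and $t(v)$ of price at most $3w(uv)$.

**Lemma 3.3.** $w(M)\le4c(M)$.

**Proof.** Let $T$ be one of the two trees, and root it at a hub. For each vertex that is not a hub, designate one child as preferred. From such a vertex $v$, start a path at each of its $\deg(v)-2$ other children, and continue through preferred children until a hub is reached. All these paths are edge-disjoint, and each one that starts at $v$ has length at least $d(v)$. Thus $\sum_v(\deg(v)-2)d(v)\le c(T)$, where $v$ ranges over the vertices of $T$ that are not hubs.

Since $\deg(v)\le3(\deg(v)-2)$, we obtain $w(T)\le c(T)+\sum_v\deg(v)d(v)\le4c(T)$. □

### 3.3. Scales

Choose $\xi$ uniformly from $[0,1)$, and define thresholds $\theta_j=\Lambda^{j+\xi}$ for $j\in\mathbb Z$. Let $\theta(e)$ be the largest threshold not exceeding $w(e)$. Its expectation is
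$$w(e)\int_0^1\Lambda^{-s}\,ds\le\frac{w(e)}{\ln\Lambda}.$$
By Lemma 3.3, we can therefore fix $\xi$ so that
$$\Theta:=\sum_{e\in M}\theta(e)\ \le\ \frac{4c(M)}{\ln\Lambda}=\frac{\delta\,c(M)}{22}. \tag{3.1}$$

At *scale* $j$, call an edge *light* if $w(e)<\theta_j$, *medium* if $\theta_j\le w(e)<\theta_{j+1}$, and *heavy* otherwise. Each edge is medium at exactly one scale, and at that scale $\theta(e)=\theta_j$. Let $H_j$ be the number of heavy edges at scale $j$. Summing a geometric series for each edge gives
$$\sum_j\theta_{j+1}H_j\le2\Theta. \tag{3.2}$$

A medium edge of $\bar X$ is *protected* if it satisfies at least one of the following conditions:

(a) It lies on the path in $\bar X$ between $t(u)$ and $t(v)$, for some light edge $uv$ of $\bar Y$.

(b) It lies on $P(u)$, where $u$ is an end of a heavy edge of $\bar X$ and $d(u)<\theta_{j+1}$.

Let $X_j$ be the set of unprotected medium edges of $\bar X$. Let $Y_j$ be the set of all medium edges of $\bar Y$.

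**Lemma 3.4.** $\sum_jc(X_j)\ge c(\bar X)-ng-7\Theta$.

**Proof.** Suppose that $e$ is protected by (a). Deleting $e$ and adding the link between $t(u)$ and $t(v)$ is a 1-exchange. Hence $c(e)\le g+3\theta(e)$. Over all scales, these edges have total length at most $ng+3\Theta$.

The edges protected by (b) at scale $j$ have total length at most $2\theta_{j+1}H_j$. By (3.2), these bounds sum to at most $4\Theta$. □

### 3.4. One exchange for each cluster

Fix a scale $j$. In $M$, contract all edges of $\bar X\setminus X_j$ and all light edges of $\bar Y$, and delete the heavy edges of $\bar Y$. The result is a multigraph $N_j$ with edge set $X_j\cup Y_j$, and it is a minor of $G$. We call its vertices *nodes*, and regard each node as a set of vertices of $M$.

**Observation 3.5.**

*(i) Any two vertices of $\bar X$ in the same node are connected in $\bar X\setminus X_j$.*

*(ii) Let $v$ be a vertex of $\bar Y$. If $d(v)<\theta_j$, then $t(v)$ lies in the node of $v$. Otherwise, that node consists of $v$ alone.*

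**Proof.** For (i), join the two vertices by a path of contracted edges. Each maximal run of edges of $\bar Y$ on this path begins and ends at hubs. For each edge $uv$ of the run, rule (a) ensures that $t(u)$ and $t(v)$ are connected in $\bar X\setminus X_j$. The run can therefore be replaced by a walk in $\bar X\setminus X_j$.

For (ii), if $d(v)<\theta_j$, then all edges of $P(v)$ are light. Otherwise, $v$ is not a hub and has no light edge. □

Apply Lemma 3.2 to $N_j$. A node is *interior* to a cluster $K$ if it is incident with $K$ and with no other cluster. Let $b(K)$ be the number of ends of heavy edges of $\bar Y$ that lie in nodes interior to $K$. Then $\sum_Kb(K)\le2H_j$.

**Lemma 3.6.** *Every cluster $K$ of $N_j$ satisfies*
$$c(K\cap X_j)-c(K\cap Y_j)\ \le\ g+2\theta_j|K|+3\theta_{j+1}\big(|\partial K|+b(K)\big).$$

**Proof.** We construct a $k$-exchange in two steps.

*Step 1: the swap.* Delete $K\cap X_j$ from $\bar X$. For each edge $uv\in K\cap Y_j$, add the link $uv$. For each end $v$ of such an edge with $0<d(v)<\theta_j$, also add the link between $v$ and $t(v)$. This uses at most $3r$ links, of total price at most $c(K\cap Y_j)+2\theta_j|K|$. Call the resulting graph $W$.

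Let $N'$ be the graph on the nodes of $N_j$ with edge set $(X_j\setminus K)\cup(Y_j\cap K)$. By Observation 3.5, two hubs are connected in $W$ whenever their nodes are connected in $N'$. Let $q$ be the number of components of $N'$ that contain a hub. We claim that
$$q-1\le\min\{2r,\ |\partial K|+b(K)\}. \tag{3.3}$$

Assume that $q>1$, and let $C$ be one of these components. If no node of $C$ were incident with $K$, then no edge of $\bar X$ would leave $C$, and $C$ would contain all hubs. So $C$ has a node incident with $K$. This shows that $q\le2r$.

Suppose next that $C$ contains no node of $\partial K$. Then it has an interior node. All edges at an interior node belong to $K$, so its neighbors in $C$ are interior too. Thus all nodes of $C$ are interior, and no edge of $Y_j$ leaves $C$. No light edge of $\bar Y$ leaves $C$ either, since these edges were contracted. But $\bar Y$ connects all hubs, and $C$ misses some hub. Hence a heavy edge of $\bar Y$ has an end in $C$, and this end is counted in $b(K)$. This proves (3.3).

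*Step 2: the repair.* Consider the links between $t(u)$ and $t(v)$, for all edges $uv$ of $\bar X$ that are not heavy. Each joins two hubs and has price at most $3\theta_{j+1}$. We show that adding all of them to $W$ connects the hubs.

For a vertex $v$ of $\bar X$, put $\psi(v)=t(v)$ if $d(v)<\theta_{j+1}$, and $\psi(v)=v$ otherwise. Let $uv$ be an edge of $\bar X$. If it is not heavy, then one of our links joins $\psi(u)$ and $\psi(v)$. If it is heavy, then it belongs to $W$. In that case, rule (b) ensures that $u$ is connected in $W$ to $\psi(u)$, and $v$ to $\psi(v)$.

In both cases $\psi(u)$ and $\psi(v)$ are connected. Since $\bar X$ is connected and $\psi$ fixes the hubs, all hubs are connected.

The hubs lie in at most $q$ components of $W$, so at most $q-1$ of these links suffice. Add only those. We have deleted at most $r$ paths and added at most $5r$ links, so the result is a $k$-exchange. Its gain is at most $g$, and (3.3) gives the stated inequality. □

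### 3.5. Summing the exchanges

**Proof of Theorem 3.1.** Sum Lemma 3.6 over all clusters at all scales. There are at most $2n$ clusters, and the sets $Y_j$ partition $\bar Y$. The terms $2\theta_j|K|$ sum to at most $2\Theta$. By (3.2), the terms $3\theta_{j+1}b(K)$ sum to at most $12\Theta$. By Lemma 3.2 and the choice of $r$,
$$\sum_j\sum_K3\theta_{j+1}|\partial K|\ \le\ \frac{120h^{3/2}\Lambda}{\sqrt r}\sum_j\theta_j|X_j\cup Y_j|\ \le\ \Theta.$$
Therefore $\sum_jc(X_j)-c(\bar Y)\le2ng+15\Theta$. Lemma 3.4 and (3.1) now give
$$c(X)-c(Y)\le3ng+22\Theta\le3ng+\delta\,c(X\triangle Y).$$

If $g=0$, this says that $X$ is shortest among all Steiner trees for the lengths $c^{X,\delta}$. These lengths are positive, so $X$ is shortest among all edge sets that connect the terminals. □

## 4. A polynomial-time ε-optimization scheme for the Steiner tree problem

We now combine the two preceding sections. The feasible solutions are the incidence vectors of edge sets that connect the terminals. On any class of graphs, this problem is scalable.

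**Theorem 4.1.** *Let $h\ge4$ and $\varepsilon\in(0,1)$ be fixed. Given a connected $K_h$-minor-free graph with positive rational edge lengths and a set of terminals, one can compute an ε-optimal Steiner tree deterministically in polynomial time. The running time is $n^{h^3 2^{O(1/\varepsilon)}}$ times a polynomial in the size of the input. The tree is exactly optimal when its own edges are shortened by the factor $1-\varepsilon$ and all other edges are lengthened by the factor $1+\varepsilon$.*

**Proof.** We give an augmentation scheme. Given a feasible edge set $x$ and an accuracy $\delta$, prune $x$ to a Steiner tree $X$. Apply a best $k$-exchange, with $k$ as in Theorem 3.1, and call the result $x'$. Then
$$cx-cx'\ge\big(cx-c(X)\big)+g_k(X).$$

Let $y$ be feasible, and let $Y\subseteq y$ be a Steiner tree. The right-hand side of (2.2) equals
$$\varphi(x,y)=(1-\delta)\,c(x\setminus y)-(1+\delta)\,c(y\setminus x).$$
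Deleting an edge from $y$ cannot decrease $\varphi$. Deleting an edge $e$ from $x$ decreases it by at most $2c(e)$. By Theorem 3.1,
$$\varphi(x,y)\le\varphi(X,Y)+2\big(cx-c(X)\big)\le3n\,(cx-cx').$$
Thus (2.2) holds with $p=3(m+1)\ge3n$.

The algorithm in Fig. 1 makes polynomially many calls to this scheme, with accuracy $\varepsilon/12$. By Observation 2.1 and (2.1), its output is optimal for the stated lengths. These lengths are positive, so the output is a Steiner tree. □

By Remark 2.4, a PTEOS also exists when the lengths are given in the $L$-bit format.

**Corollary 4.2.** *Fix $h$. In $K_h$-minor-free graphs with positive rational edge lengths, each of the following can be done in polynomial time.*

*(a) For fixed $\gamma>1$, find an optimal Steiner tree of any $\gamma$-stable instance.*

*(b) For fixed $\delta>0$ and a given Steiner tree $X$, find a Steiner tree whose length is at most $c(Y)+\delta\,c(X\triangle Y)$ for every Steiner tree $Y$.*

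*(c) For fixed $\delta>0$, find a Steiner tree whose length is within a factor $1+\delta$ of the optimum.*

**Proof.** For (a), take a rational $\varepsilon\le(\gamma-1)/(\gamma+1)$. If $c'$ is an ε-perturbation, then $c'/(1-\varepsilon)$ multiplies each length by a factor in $[1,\gamma]$. Hence the only ε-optimal tree is the optimal one.

Part (b) is the last assertion of Theorem 2.2, followed by pruning.

For (c), an ε-optimal tree is within a factor $(1+\varepsilon)/(1-\varepsilon)$ of the optimum [19, Lemma 4.1]. □

The assumption on the graphs cannot simply be dropped. Unless P = NP, the Steiner tree problem in general graphs has no PTAS [9], and hence no PTEOS. Under that assumption, a minor-closed class admits a PTEOS if and only if it is not the class of all graphs.

## 5. Concluding remarks

For Steiner trees in minor-free graphs, the stronger requirement of ε-optimality leads to a short analysis of a simple algorithm. Contracting the common part of two trees preserves the excluded minor. Within one scale, the cost of restoring connectivity can then be bounded by counting components.

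The scheme is not practical, since the exponent of its running time grows exponentially in $1/\varepsilon$. We do not know whether a running time of the form $f(h,\varepsilon)$ times a fixed polynomial is possible.

Our proof also does not cover node weights, Steiner forests, or the traveling salesman problem. In the first two, removing or adding one expensive element may pay off only together with an unbounded number of cheap changes. In the third, parity ties together all edges of a long alternating cycle. By Theorem 2.2, a PTEOS for any of these problems, in a 0/1 formulation, requires only an augmentation scheme, and the size of the costs presents no further obstacle.
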